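# Relative Expressive Power of Navigational Querying on Graphs with Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the graph query languages built from union, composition, and the empty and identity relations by adding any subset of twelve features: the full relation, diversity, converse, intersection, difference, each of the two projections, each of the two coprojections, each of the two residuals, and transitive closure. For every vocabulary with at least two edge labels, we determine all inclusions among these 4096 languages. They form 138 classes for path queries and 124 classes for boolean (nonemptiness) queries. Earlier classifications excluded the residuals and admitted projections only in pairs. Residuals bring new collapses. At the boolean level, one residual simulates a coprojection, and it eliminates diversity from every expression free of intersection, difference and residuals, even under transitive closure.

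## 1 Introduction

A navigational query explores a graph by combining its edge relations into new binary relations. The operators used for this purpose, in XPath and in languages for graph data, come mostly from the calculus of relations. A given language offers only some of them, so one would like to know exactly what each selection can express. An expression may be read as a *path query*, which returns a relation, or as a *boolean query*, which asks whether that relation is nonempty.

Fletcher et al. [1, Theorems 5.2 and 6.1] answered the question under both readings for six optional features: diversity, converse, intersection, difference, projection and coprojection. They left out languages with a projection or coprojection on one side only. They also proposed the study of *residuation*, the counterpart of the set containment join.

We give the complete answer with the two projections, the two coprojections and the two residuals as six independent features, and with the full relation and transitive closure optional as well. Complement is covered too, being interdefinable with difference together with the full relation. The results are Theorems 5.1 and 6.1, and they hold for every vocabulary with at least two labels. The 26 path classes and 22 boolean classes of [1] become 138 and 124.

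Three phenomena are worth singling out.

* With only the basic operators, a residual defines a coprojection on all graphs with at least two nodes. No definition works on all graphs, but the difference vanishes for boolean queries.
* A residual eliminates diversity from boolean queries written without intersection, difference or residuals. Unlike the converse elimination of [1], this survives transitive closure.
* With diversity, one residual defines intersection, the other residual, and all projections and coprojections. It still does not give the boolean power of difference, or of converse combined with intersection, a residual, or transitive closure.

Most of our separations exhibit two finite graphs and a family of relations on which the permitted operators act identically in both. The graphs are small, randomly coloured, or built from cyclic groups. For converse under transitive closure, we show instead that recursion without converse is bounded on long zigzag cycles. No proof depends on a computer check.

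The closest earlier result is that of Surinx et al. [2], who added transitive closure to the classification of [1]. For at least two labels, both classifications are special cases of ours. Those papers also cover a single label, where further boolean collapses occur [3]; we do not classify that case. Residuals appear in [4], which characterizes indistinguishability of structures for fragments containing intersection. Other ways of expressing boolean queries are compared in [5, 6]. The full relation already occurs in this line of work, and we claim no novelty for its addition alone.

Section 2 defines the languages, and Section 3 collects the tools. Section 4 proves the collapses and the limits on eliminating converse. Sections 5 and 6 treat path and boolean queries, and Section 7 lists open questions.

## 2 Preliminaries

Fix a finite vocabulary with **at least two labels**, among them $R$ and $S$. A graph $G$ assigns a binary relation to each label. Its node set $V$ consists of the endpoints of its edges. Every expression is empty on the empty graph, so we assume $V\ne\emptyset$. In examples, unmentioned labels are empty.

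The language $\mathcal N$ has the labels, $\emptyset$, the identity $id$ on $V$, union and composition. The *row* of $x$ in a relation $a$ is $\{z:(x,z)\in a\}$, and its *column* is $\{z:(z,x)\in a\}$. The twelve optional features are:

* the constants $1=V^2$ and $di=V^2-id$;
* converse $a^{-1}$, intersection $a\cap b$, difference $a-b$, and transitive closure $a^+$;
* the projections $\pi_1(a)$ and $\pi_2(a)$, consisting of the pairs $(x,x)$ for which the row, respectively column, of $x$ is nonempty;
* the coprojections $\bar\pi_i(a)=id-\pi_i(a)$ for $i=1,2$;
* the residuals
$$a/b=\{(x,y):\forall z\,((y,z)\in b\Rightarrow(x,z)\in a)\},$$
$$a\backslash b=\{(x,y):\forall z\,((z,x)\in a\Rightarrow(z,y)\in b)\}.$$

Put $\Pi=\{\pi_1,\pi_2,\bar\pi_1,\bar\pi_2\}$. We write $\mathcal N(F)$ for $\mathcal N$ extended by the features in $F$, and $\mathcal N_\neg(F)$ for $\mathcal N$ extended by all features *except* those in $F$. A set of features is *modal* if it contains none of $\cap,-,/,\backslash$.

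As in [1], $\mathcal L\le^{\rm path}\mathcal L'$ means that each expression of $\mathcal L$ has a counterpart in $\mathcal L'$ with the same value on every graph. For $\le^{\rm bool}$, the counterpart need only be nonempty on the same graphs. Our inclusions hold on all graphs, and our separations already hold on finite graphs.

Reversing all edges and all compositions exchanges $\pi_1$ with $\pi_2$, $\bar\pi_1$ with $\bar\pi_2$, and $a/b$ with $b\backslash a$. Thus every result has a *mirror image*.

### Interdependencies

Let ${\sim}a=\{(x,y):(y,x)\notin a\}$, the familiar linear negation of a relation algebra [7]. Then
$${\sim}a=di/a=a\backslash di=1-a^{-1}.$$

Put $\mathit{one}=id/1$ and $\mathit{many}=\emptyset/\mathit{one}$. Their values are $1$ and $\emptyset$ if $|V|=1$, and $\emptyset$ and $1$ otherwise. The row of $y$ in $id\cup(a\circ1)$ is $\{y\}$ if its row in $a$ is empty, and is $V$ otherwise. Hence
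$$\bar\pi_1(a)=id/(id\cup(a\circ1))\qquad\text{if }|V|\ge2.\tag{1}$$
On all graphs, therefore,
$$\bar\pi_1(a)=\Big(\pi_1(\mathit{many})\circ\big(id/(id\cup(a\circ1))\big)\Big)\cup\big(\mathit{one}\circ(\emptyset/a)\big).\tag{2}$$

The other identities below follow directly from the definitions; many are listed in [1, 4]. Semicolons separate alternative premises.

| Premises | Derived | Justification |
|---|---|---|
| $di$; $/$ | $1$ | $id\cup di$; $\emptyset/\emptyset$ |
| $-$ | $\cap$ | $a-(a-b)$ |
| $\{1,-\}$ | $di$ | $1-id$ |
| $\bar\pi_1$; $\{\pi_2,{}^{-1}\}$ | $\pi_1$ | $\bar\pi_1(\bar\pi_1(a))$; $\pi_2(a^{-1})$ |
| $\{\cap,1\}$; $\{\cap,{}^{-1}\}$ | $\pi_1$ | $(a\circ1)\cap id$; $(a\circ a^{-1})\cap id$ |
| $\{\pi_1,-\}$; $\{\pi_1,\bar\pi_2\}$ | $\bar\pi_1$ | $id-\pi_1(a)$; $\bar\pi_2(\pi_1(a))$ |
| $\{\pi_1,/\}$; $\{\pi_1,\backslash\}$; $\{\pi_2,/\}$ | $\bar\pi_1$ | (2); $\pi_1(\pi_1(a)\backslash\emptyset)$; $\pi_2(\emptyset/a)$ |
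| $\{\backslash,{}^{-1}\}$ | $/$ | $(b^{-1}\backslash a^{-1})^{-1}$ |
| $\{di,/\}$ | $\cap$ and $\backslash$ | $a\cap b={\sim}({\sim}a\cup{\sim}b)$, $a\backslash b={\sim}(({\sim}b)\circ a)$ |
| $di$ and two of $-,{}^{-1},/$ | the third | $a-b=a\cap{\sim}(b^{-1})$, $a^{-1}=1-{\sim}a$, $a/b={\sim}(b\circ{\sim}a)$ |

Let $\overline F$ be the closure of $F$ under these rules and their mirror images. Call $F$ *closed* if $F=\overline F$. By the table,
$$\mathcal N(\overline F)\le^{\rm path}\mathcal N(F).\tag{3}$$

Let $\widetilde F$ be obtained from $\overline F$ by adding $\pi_1,\bar\pi_1$ if $/\in\overline F$, and $\pi_2,\bar\pi_2$ if $\backslash\in\overline F$. This set is again closed. Up to mirror image, the only premises needing attention are $\{\pi_2,{}^{-1}\}$ with $\pi_2$ new, and $\{\pi_1,\bar\pi_2\}$ with only $\bar\pi_2$ new. In both cases $\backslash\in\overline F$, so $\overline F$ contains $/$ in the first case and $\bar\pi_1$ in the second.

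## 3 Tools for separating languages

### 3.1 Closed families

A *family* on finite graphs $G_1,G_2$ is a set of pairs $(a_1,a_2)$, where $a_i$ is a relation on the nodes of $G_i$. It is *$F$-closed* if it contains the values of the labels, $\emptyset$ and $id$, and is closed componentwise under $\cup$, $\circ$ and the features in $F$. The brute-force algorithm of [1] computes the least such family. We describe suitable families explicitly.

**Lemma 3.1.** *An $F$-closed family contains $(e(G_1),e(G_2))$ for every $e\in\mathcal N(\overline F,{}^+)$.*

*Proof.* Use induction on $e$ and the identities above. For $k$ large enough, $a^+=a\cup\dots\cup a^k$ holds in both graphs. ∎

If no pair has exactly one empty component, the graphs are *indistinguishable* by boolean queries of that language. We usually give a pair by one description, read in both graphs. Closure then means that the description of a result can be determined from those of the arguments alone.

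Two observations will be used silently. If all rows and columns of every nonempty member are nonempty, then the features in $\Pi$ return only $\emptyset$ and $id$. Also, $a/\emptyset=1/b=1$ and $a/id=a$. We call all other instances of $a/b$ *proper*.

### 3.2 Random colourings

The following is the standard probabilistic construction of structures with an extension property; compare [8].

**Lemma 3.2.** *Let $\Gamma$ be a finite nonempty set with an involution $*$, and let $m\ge1$. There is a finite set, divided into at least three groups of $m$ nodes, and a $\Gamma$-colouring $c$ of the ordered pairs from different groups, such that:*

1. *$c(y,x)=c(x,y)^*$;*
2. *for all $x\ne y$ and $\alpha,\beta\in\Gamma$, some $z$ has $c(x,z)=\alpha$ and $c(z,y)=\beta$.*

*Proof.* Take $n$ groups. Colour one orientation of each pair independently and uniformly, and colour the other by condition 1. Condition 2 fails with probability at most $(mn)^2|\Gamma|^2(1-|\Gamma|^{-2})^{m(n-2)}$, which tends to zero. ∎

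In particular, every colour occurs at every node.

### 3.3 Linked graphs

This tool serves three languages without converse:
$$\mathcal L_1=\mathcal N_\neg({}^{-1},/,\backslash),\qquad \mathcal L_2=\mathcal N_\neg({}^{-1},-),\qquad \mathcal L_3=\mathcal N(1,\cap,\Pi,\backslash,{}^+).$$
Apart from ${}^+$, their features are the closures of $\{1,-\}$, $\{di,/\}$ and $\{\cap,\backslash\}$, respectively.

Partition a finite node set into *sorts*. Each sort is a singleton or a copy of $\mathbb Z_N$, for a fixed $N\ge8$; the latter sorts are *large*. Some ordered pairs $(\sigma,\tau)$ of large sorts carry a *link*
$$L_{\sigma\tau}=\{(x,z)\in\sigma\times\tau:z-x\in D_{\sigma\tau}\},\qquad |D_{\sigma\tau}|=2.$$
No sort may have both an incoming and an outgoing link.

The *row condition* says that, for each $\tau$, the rows of all links into $\tau$ are pairwise different two-element subsets of $\tau$. The *column condition* says the same of the columns of all links out of each $\sigma$.

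A *block* of a relation is its restriction to some $\sigma\times\tau$. We consider these kinds of block:

* empty and full;
* $id$ and $di$, when $\sigma=\tau$ is large;
* the link $L$ and its complement $L^c$ in the block, when $(\sigma,\tau)$ is linked;
* $L^\sim=(L_{\tau\sigma}^c)^{-1}$, when $(\tau,\sigma)$ is linked.

Let $K_1$ comprise all kinds except $L^\sim$, let $K_2$ comprise all except $L^c$, and let $K_3$ comprise empty, full, $id$ and $L$. A *linked graph* is a graph on such a node set whose labels have all their blocks in $K_3$.

**Lemma 3.3.** *Let $G$ be a linked graph and $e\in\mathcal L_i$. Assume both conditions if $i=2$, and the column condition if $i=3$. Then all blocks of $e(G)$ have kinds in $K_i$. These kinds depend only on $e$, on the sorts and which pairs of them are linked, and on the block kinds of the labels.*

*Proof.* Within a nonempty block, all rows and columns are nonempty. For $di,L,L^c,L^\sim$, they have at least two elements. Thus composing a full block with a nonempty block, in either order, gives a full block. So does composing $di$ with one of $di,L,L^c,L^\sim$. Empty blocks and $id$ compose trivially.

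Since links cannot be consecutive, the only remaining products within any $K_i$ are $L\circ L^\sim$ and $L^\sim\circ L$, in $K_2$. The first relates $x$ to $y$ exactly when the link row of $x$ is not included in the link row of $y$. By the row condition, it is $di$ if the outer sorts coincide, and full otherwise. The column condition gives the same result for the second product. Each $K_i$ is closed under union of blocks, so this handles $\cup$ and $\circ$.

For $i=1$, the kinds are closed under complement, which gives $1$ and $-$. For $i=2$, the operation $\sim$ transposes block positions and exchanges empty with full, $id$ with $di$, and $L$ with $L^\sim$. This gives $di$ and $/$.

For $i=3$, intersection is immediate. The $(\sigma,\tau)$-block of $a\backslash b$ is the intersection, over all sorts $\rho$, of the column-inclusion relations $a_{\rho\sigma}\backslash b_{\rho\tau}$. Such a relation is:

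* full, if the first block is empty or the second is full;
* the second block, if the first is $id$;
* $id$, if both blocks are the same link;
* empty in every other case.

The last two cases follow from the column condition and the sizes of the columns. None of these calculations depends on the sets $D_{\sigma\tau}$. Lemma 3.1 finishes the proof. ∎

### 3.4 Locality

Expressions without ${}^+$ are first-order definable. The *$r$-neighbourhood* of a tuple is the subgraph induced by the nodes within undirected distance $r$ of it, with the tuple distinguished. We use two standard facts about finite graphs [9, Chapter 4].

* **Gaifman locality.** For each first-order formula $\varphi(x,y)$ there is an $r\ge1$ such that, in any graph, pairs with isomorphic $r$-neighbourhoods agree on $\varphi$.
* **Hanf locality.** For each first-order sentence there is an $r$ such that two graphs agree on it whenever some bijection between their nodes preserves the isomorphism types of $r$-neighbourhoods.

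## 4 The power of the residuals

We first prove what residuals can replace in boolean queries, and then what they cannot.

### 4.1 Eliminating coprojection and diversity

**Proposition 4.1.** $\mathcal N(\widetilde F)\le^{\rm bool}\mathcal N(F)$.

*Proof.* If $\overline F$ has no residual, use (3). Otherwise we may assume $/\in\overline F$, by symmetry. Let $e\in\mathcal N(\widetilde F)$. Equation (1) and its mirror image give $e'\in\mathcal N(\overline F)$ that agrees with $e$ when $|V|\ge2$.

When $|V|=1$, the value of $e$ is a boolean function of the labels. Union is then disjunction and $\emptyset/a$ is negation, so some $e''\in\mathcal N(/)$ computes this function. On every graph, $(\mathit{many}\circ e')\cup(\mathit{one}\circ e'')$ is nonempty exactly when $e$ is. Apply (3). ∎

**Definition 4.2.** A feature $f$ is *eliminable from $F$ over $H$* if $F$ is modal and one of the following holds:

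* $f=di$ and $H$ contains a residual;
* $f={}^{-1}$, both projections belong to $H$, and ${}^+\notin F$.

The second case is the converse elimination of [1, Proposition 4.2]. We prove the two together so that they can be combined.

**Proposition 4.3.** *Let $H=\widetilde H$. If every feature of $F$ outside $H$ is eliminable from $F$ over $H$, then $\mathcal N(F)\le^{\rm bool}\mathcal N(H)$.*

*Proof.* Assume $F\not\subseteq H$, so $F$ is modal. If $di$ must be eliminated, assume by symmetry that $/\in H$; then $1,\pi_1,\bar\pi_1\in H$. In every case $\pi_1\in H$.

For $e\in\mathcal N(F)$, we show that $\pi_i(e)$ is expressible as a path query in $\mathcal N(H)$ whenever $\pi_i\in H$. This suffices, since $e$ and $\pi_1(e)$ are nonempty together. The induction is on the nesting depth of features from $\Pi$.

Push converse down to the labels. Now $e$ is a regular expression whose letters are labels, converses of labels, $1$, $di$, and maximal subexpressions headed by a feature from $\Pi$. By induction and $\bar\pi_j(a)=\bar\pi_j(\pi_j(a))$, letters of the last kind can be rewritten in $\mathcal N(H)$. Call the letters still outside $\mathcal N(H)$ *bad*. Each is $di$ or the converse of a label.

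We claim that $e$ equals a finite union of compositions whose factors are bad letters or expressions of $\mathcal N(H)$. If ${}^+\notin F$, this is distributivity.

Otherwise ${}^+\in H$, and only $di$ can be bad. Take a finite automaton for $e$, with $m$ transitions labelled $di$. For a pair in $e(G)$, choose a shortest walk, together with an accepting run, that witnesses it. Suppose one $di$-transition is used three times, for the steps $(u_1,v_1),(u_2,v_2),(u_3,v_3)$ in this order. If $u_i\ne v_j$ for some $i<j$, that transition could go directly from $u_i$ to $v_j$, shortening the walk. Hence $u_1=v_2$, $u_1=v_3$ and $u_2=v_3$. This gives $u_2=v_2$, which is impossible for a $di$-step.

So only words with at most $2m$ occurrences of $di$ matter. Fix the sequence of $di$-transitions used. The stretches before, between and after them range over regular languages without the letter $di$, and these are denoted by expressions of $\mathcal N(H)$. The claim follows.

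Projections distribute over union. We compute $\pi_1(g_1\circ\dots\circ g_k)$ from right to left, starting with $t=id$ and replacing $t$ by $\pi_1(g_j\circ t)$. We compute $\pi_2$ from left to right in the same way. For $t\subseteq id$ and a label $T$, the bad letters are removed by
$$\pi_1(T^{-1}\circ t)=\pi_2(t\circ T),\qquad \pi_2(t\circ T^{-1})=\pi_1(T\circ t),$$
$$\pi_1(di\circ t)=\pi_2(t\circ di)=\bar\pi_1\big(id/(1\circ t)\big).$$
The last equality holds because the row of $x$ in $id/(1\circ t)$ is nonempty exactly when $t\subseteq\{(x,x)\}$. ∎

### 4.2 Where converse remains necessary

The separations of $\mathcal N({}^{-1},\cap)$ and $\mathcal N({}^{-1},{}^+)$ from $\mathcal L_1$ are due to [1, 2]. We need them also for $\mathcal L_2$, in which $\sim$ can reverse edges. The proofs below treat both languages at once.

**Proposition 4.4.**

1. *For $i=1,2$, we have $\mathcal N({}^{-1},\cap)\not\le^{\rm bool}\mathcal L_i$ and $\mathcal N({}^{-1},/)\not\le^{\rm bool}\mathcal L_i$.*
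2. *For $i=1,3$, we have $\mathcal N(/)\not\le^{\rm bool}\mathcal L_i$.*

*Proof.* Take four copies $X_1,X_2,Z_1,Z_2$ of $\mathbb Z_8$, with a link $L_{jk}$ from each $X_j$ to each $Z_k$. Put $S=L_{12}$ and $R=L_{11}\cup L_{21}\cup L_{22}$. Define three graphs as follows.

| | $D_{11}$ | $D_{21}$ | $D_{12}$ | $D_{22}$ |
|---|---|---|---|---|
| $W_0$ | $\{0,1\}$ | $\{0,2\}$ | $\{0,2\}$ | $\{0,1\}$ |
| $W_1$ | $\{0,1\}$ | $\{3,5\}$ | $\{0,2\}$ | $\{0,1\}$ |
| $W_2$ | $\{0,1\}$ | $\{0,1\}$ | $\{0,2\}$ | $\{0,2\}$ |

The sixteen translates of $\{0,1\}$ and $\{0,2\}$ are distinct. Hence all three graphs satisfy the column condition, and $W_0,W_1$ satisfy the row condition. By Lemma 3.3, $W_0,W_1$ are indistinguishable in $\mathcal L_1$ and $\mathcal L_2$, while $W_0,W_2$ are indistinguishable in $\mathcal L_1$ and $\mathcal L_3$.

Let $p=R\circ R^{-1}$ and $q=S\circ R^{-1}$. In both $W_0$ and $W_1$, the relation $q$ consists of the pairs $(x,y)\in X_1\times X_2$ with $y-x\in\{7,0,1,2\}$. On this block, the differences occurring in $p$ are $\{6,7,0,1\}$ in $W_0$ and $\{3,4,5,6\}$ in $W_1$. So $p\cap q$ is nonempty in $W_0$ and empty in $W_1$.

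The expression $(p\cup q)/(1\circ q)$ is nonempty exactly when some row of $p\cup q$ includes $X_2$. This holds in $W_1$. It fails in $W_0$, where each node of $X_1\cup X_2$ reaches just five nodes of $X_2$, and other nodes reach none. This proves part 1.

Finally, $(R/S)\circ S$ is nonempty exactly when a row of $L_{12}$ equals a row of $L_{22}$. This holds in $W_2$ and fails in $W_0$. ∎

**Proposition 4.5.** *For $i=1,2$, we have $\mathcal N({}^{-1},{}^+)\not\le^{\rm bool}\mathcal L_i$.*

*Proof.* A *zigzag cycle* has two copies of $\mathbb Z_{2n}$, called its source side and its target side, with $R$-edges from source $x$ to targets $x$ and $x+1$. Both $G_n$ and $G_n'$ consist of three such cycles and one $S$-edge $(t,s)$ between sources. In $G_n$, the nodes $s,t$ are opposite on the first cycle. In $G_n'$, they lie on the first and second cycle, respectively. Call the third cycle $C$.

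The expression $S\circ(R\circ R^{-1})^+\circ S$ is nonempty on $G_n$ and empty on $G_n'$. For fixed $r$ and large $n$, there is a bijection preserving $r$-neighbourhood types: match the nodes near $s$ and $t$ by position, and the others by side. By Hanf locality, it is enough to show that each expression of $\mathcal L_i$ agrees, on both graphs and for all large $n$, with a single expression without ${}^+$.

We remove transitive closures from the inside out. Consider $f^+$, where $f\in\mathcal L_i$ has no ${}^+$. Let $r$ be a Gaifman radius for $f$, and let $n$ be large. Call a node *remote* if its distance from $\{s,t\}$ exceeds $r$. At most $4r+2$ nodes are not remote. Call a pair *free* if its nodes are distinct and remote and it is not in $R$.

*Claim.* If $f$ contains a free pair $(u,v)$, it contains every pair $(u',v')$ of distinct, nonadjacent remote nodes with $u'$ on the same side as $u$ and $v'$ on the same side as $v$.

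Regard the two sides of $C$ as large sorts and all other nodes as singleton sorts. This makes the graph a linked graph satisfying both conditions. By Lemma 3.3, a block of $f$ within $C$ that contains a free pair is full, $di$, $L^c$ or $L^\sim$. Each of these contains all distinct nonadjacent pairs in its position, so the claim holds within $C$. Every pair of remote nodes has an $r$-neighbourhood isomorphic to that of a pair in $C$. Such an isomorphism preserves sides, equality and $R$. Gaifman locality proves the claim.

Now take a shortest nonempty $f$-walk $u_0,\dots,u_k$ between two given nodes, and suppose $k\ge2$. Its nodes are distinct, except possibly $u_0=u_k$. So at most $8r+4$ steps have an endpoint that is not remote.

There are at most four free steps for each of the four combinations of sides. Indeed, suppose there were five, the first starting at $u$. Only three nodes are equal or adjacent to $u$, so the claim would provide an $f$-step from $u$ to the end of one of the later four. This would shorten the walk.

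All remaining steps are $R$-edges, and no two are consecutive because $R\circ R=\emptyset$. Thus $k\le2(8r+20)+1$. On these graphs, $f^+=f\cup\dots\cup f^{16r+41}$, as required. ∎

## 5 Path queries

For path queries, the rules of Section 2 account for every inclusion.

**Theorem 5.1.** *Over any vocabulary with at least two labels, $\mathcal N(F_1)\le^{\rm path}\mathcal N(F_2)$ if and only if $F_1\subseteq\overline{F_2}$.*

Sufficiency is (3). For necessity, we separate each feature from the largest languages that lack it. Nearly all these separations are boolean, so they will also serve in Section 6.

### 5.1 Constants and transitive closure

**Proposition 5.2.**

1. $\mathcal N(1)\not\le^{\rm bool}\mathcal N_\neg(1,di,/,\backslash)$.
2. $\mathcal N(di)\not\le^{\rm bool}\mathcal N_\neg(di,-,/,\backslash)$.
3. $\mathcal N(di,\cap)\not\le^{\rm bool}\mathcal N_\neg(di,-)$.
4. $\mathcal N({}^+)\not\le^{\rm bool}\mathcal N_\neg({}^+)$.

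*Proof.* (1) Expressions on the right commute with disjoint union of graphs. The expression $R\circ1\circ S$ is empty on a single $R$-loop and on a single $S$-loop, but not on their disjoint union.

(2) Let $R$ be full on one node in $G_1$ and on two nodes in $G_2$. The pairs $(\emptyset,\emptyset),(id,id),(1,1)$ form a $\{1,{}^{-1},\cap,\Pi\}$-closed family. The expression $di$ distinguishes the graphs.

(3) Let $O_k$ have $2k$ nodes, paired by a perfect matching. Let $R$ contain all ordered pairs, loops included, except those of matched nodes. Use the family $\{\emptyset,id,R,1\}$ on $O_2,O_3$. It is a chain of symmetric relations, and $R\circ R=1$. The rows of $R$ are pairwise incomparable and have at least three elements. Hence $R/R=id$, and every other proper residual is empty. The family is therefore $\{{}^{-1},\cap,/\}$-closed, which suffices by Lemma 3.1.

With $E=R\cap di$, the expression $(E\circ E)\cap E$ distinguishes the graphs: $E$ is a four-cycle in $O_2$ and has a triangle in $O_3$.

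(4) Take two directed $R$-cycles of length $2n$ and one $S$-edge, joining either opposite nodes of one cycle or nodes of different cycles. The expression $S\circ R^+\circ S$ distinguishes the two graphs for every $n$. By Hanf locality, no first-order sentence does. ∎

### 5.2 Projections and coprojections

**Proposition 5.3.**

1. $\mathcal N(\bar\pi_1)\not\le^{\rm bool}\mathcal N(1,di,{}^{-1},\cap,\pi_1,\pi_2,{}^+)$.
2. $\mathcal N(\pi_1)\not\le^{\rm bool}\mathcal N(1,di,{}^{-1},{}^+)$.
3. *If $F$ is $\{\cap,-\}$, $\{1,\backslash\}$ or $\{1,di\}$, then neither $\mathcal N(\pi_1)$ nor $\mathcal N({}^{-1})$ is $\le^{\rm bool}\mathcal N(F,\pi_2,\bar\pi_2,{}^+)$.*
4. $\mathcal N(\pi_1)\not\le^{\rm path}\mathcal N(1,{}^{-1},/,\backslash,{}^+)$.

*Proof.* (1) As in [1], the right-hand language is monotone under adding edges, whereas nonemptiness of $\bar\pi_1(R)$ is not.

(2) Let $T$ be a star with three leaves, whose centre has an incoming $R$-edge, an outgoing $R$-edge and an outgoing $S$-edge. Obtain $T'$ by replacing the centre with three nodes, each keeping a different two of its three edges. Let $G_2$ be two disjoint copies of $T'$, and let $G_1$ be the disjoint union of $G_2$ and $T$. Then $R\circ\pi_1(R)\circ\pi_1(S)$ is nonempty only in $G_1$.

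An expression on the right is a possibly infinite union of words in the labels, their converses, and $di$. Every walk in $T$ can be reproduced in $T'$ with the same labels and directions, because each visit to the centre uses at most two edges. Given a word realized in $G_1$, cut it at the occurrences of $di$ and realize the pieces alternately in the two copies of $T'$. This realizes it in $G_2$. Conversely, $G_2$ is a subgraph of $G_1$. So the graphs are indistinguishable.

(3) We enlarge the example of [1, Remark 4.4]. Let $R=A\times\{r\}$ and $S=B\times\{s\}$, with distinct nodes $r,s$ outside $U=A\cup B$. In $G_2$, the sets $A,B$ are disjoint and have two elements each. In $G_1$, one further node belongs to both. Each of $\pi_1(R)\circ\pi_1(S)$ and $R^{-1}\circ S$ distinguishes the graphs.

For $F=\{\cap,-\}$, take all unions of the five disjoint relations $id\cap U^2$, $\{(r,r)\}$, $\{(s,s)\}$, $R$ and $S$. Their products and second projections are the same in both graphs, and each is empty or one of the five. So this family is closed.

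For $F=\{1,\backslash\}$, call a set *plain* if it is a union of some of $A,B,\{r\},\{s\}$. Inclusions between plain sets are the same in both graphs. Moreover, for plain $P,Q$ and $v\in U$,
$$P\subseteq Q\cup\{v\}\quad\Longleftrightarrow\quad P\subseteq Q.\tag{4}$$
Describe a relation by three plain sets $P_r,P_s,P_U$ and a flag. The columns of $r$ and $s$ are $P_r$ and $P_s$. The column of each $u\in U$ is $P_U\cup\{u\}$ if the flag is set, and $P_U$ otherwise. This family contains $\emptyset,id,1,R,S$, and is closed under union, $\pi_2$ and $\bar\pi_2$.

Let $a$ have the description just given. The preimage under $a$ of a plain set $Q$ is the union of $P_r$ if $r\in Q$, of $P_s$ if $s\in Q$, of $P_U$ if $Q$ meets $U$, and of $Q\cap U$ if the flag is set. This is plain. Since the columns of $a\circ b$ are preimages of columns of $b$, the family is closed under composition.

The column of $v$ in $a\backslash b$ consists of the nodes whose $a$-column is included in the $b$-column of $v$. The latter is a plain set $Q$, or is $Q\cup\{v\}$ with $v\in U$. By (4), membership of $r$ and $s$ is decided by $P_r\subseteq Q$ and $P_s\subseteq Q$. The part in $U$ is empty if $P_U\not\subseteq Q$. Otherwise it is $U$ if $a$ is unflagged, and is $Q\cap U$ or $(Q\cap U)\cup\{v\}$, respectively, if $a$ is flagged. So the family is closed under $\backslash$.

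The case $F=\{1,di\}$ follows from the preceding case and Proposition 4.3.

(4) Let $R$ and $S$ be full on two nodes in $G_1$, and let $G_2$ be one $R$-loop. Take all pairs in $\{\emptyset,id,1\}\times\{\emptyset,1\}$ except $(id,\emptyset)$. In the first component, a union equals $id$ only if an argument does. A converse, composition or residual equals $id$ only if all its arguments do. In each case the second component is then $1$. So the family is $\{{}^{-1},/\}$-closed, but it omits the value $(id,\emptyset)$ of $\pi_1(S)$. ∎

### 5.3 Intersection, difference and residuals

**Proposition 5.4.**

1. *$\mathcal N(\cap)\not\le^{\rm bool}\mathcal N_\neg(\cap,-,F)$ for $F=\{/,\backslash\}$ and $F=\{di\}$.*
2. *$\mathcal N(-)\not\le^{\rm bool}\mathcal N_\neg(-,F)$ for $F=\{/,\backslash\}$, $F=\{di\}$ and $F=\{{}^{-1}\}$.*
3. $\mathcal N(/)\not\le^{\rm bool}\mathcal N_\neg(-,/,\backslash)$.

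*Proof.* (1) Let $\Sigma=\{R,S,R^{-1},S^{-1}\}$, viewed as four letters. Apply Lemma 3.2 with $m=1$ and with letterwise converse as the involution. For $G_1$, the colours are all subsets of $\Sigma$. For $G_2$, they are the subsets of size at most two. A letter holds of a pair when it belongs to the colour of that pair. The expression $((R\cap S)\circ R)\cap id$ requires a colour containing $R,S,R^{-1}$, so it distinguishes the graphs.

In both graphs, the product of any two members of $\Sigma\cup\{di\}$ is $1$. Off the diagonal this is Lemma 3.2. On the diagonal it holds because all colours of size at most two occur at every node. Thus the unions of members of $\Sigma\cup\{id,di\}$ form a $\{di,{}^{-1},\Pi\}$-closed family. This settles $F=\{/,\backslash\}$.

For $F=\{di\}$, take the unions of members of $\Sigma\cup\{id\}$, together with $1$. Only $/$ needs a further check. In a proper residual $a/b$, the relation $b$ includes a letter $p$, and $a$ has no pair of colour $\emptyset$. For $x\ne y$, a node $z$ with $c(x,z)=\emptyset$ and $c(y,z)=\{p\}$ shows that $(x,y)\notin a/b$. Since all colours occur at every node, $a/b$ is $id$ if $b\subseteq a$, and is empty otherwise. These inclusions agree in the two graphs, as both use all colours of size at most one.

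(2) Fix $\varepsilon\in\{1,-1\}$. Apply Lemma 3.2 to $\Gamma=\{1,-1\}$ and $\gamma^*=\varepsilon\gamma$, with $m=3$ for $G_1$ and $m=2$ for $G_2$. Let $S$ consist of the pairs of colour $1$. Let $R$ consist of $S$ and all pairs of distinct nodes in a common group. For $E=R-S$, the expression $(E\circ E)\cap E$ is nonempty only in $G_1$.

Let $\mathcal U$ consist of the members of the chain $\emptyset\subset S\subset R\subset di$, each with or without $id$ added. It is closed under $\cup$, $\cap$ and $\Pi$. By Lemma 3.2, a product of two members that include $S$ includes $di$. Whether it contains $(x,x)$ depends only on the descriptions, because every $x$ has a group mate and neighbours of both colours. So $\mathcal U$ is closed under composition.

For $F=\{/,\backslash\}$, take $\varepsilon=1$. All members are symmetric, so $\mathcal U$ is closed under converse as well.

For $F=\{di\}$, take $\varepsilon=1$ and remove the member $di$, keeping $1$. The products just considered now equal $1$, so closure under $\cup,\cap,\circ$ and converse is retained. In a proper residual $a/b$, the relation $a$ misses colour $-1$ and $b$ includes colour $1$. As in part 1, the result is $id$ if $b\subseteq a$, and is empty otherwise.

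For $F=\{{}^{-1}\}$, take $\varepsilon=-1$. Then ${\sim}S=R\cup id$ and ${\sim}R=S\cup id$. In general, $\sim$ reverses the chain and toggles the presence of $id$. So $\mathcal U$ is $\{di,/\}$-closed, which suffices by Lemma 3.1.

(3) Compare the graph with $R$ full on six nodes with the graph $O_3$ from Proposition 5.2. The expression $R/1$ is nonempty only in the former. In both, $E=R\cap di$ is symmetric and satisfies $E\circ E=1$. Thus the unions of $id,E,di$ form a $\{di,{}^{-1},\cap,\Pi\}$-closed family. ∎

### 5.4 Combining the separations

**Proposition 5.5.** *Suppose $\mathcal N(F_1)\le^{\rm bool}\mathcal N(F_2)$. Every feature of $\overline{F_1}$ other than $di$ and ${}^{-1}$ belongs to $\widetilde{F_2}$. If $F_1$ is not modal, then $\overline{F_1}\subseteq\widetilde{F_2}$.*

*Proof.* Put $H=\widetilde{F_2}$. This set is closed, and $\mathcal N(\overline{F_1})\le^{\rm bool}\mathcal N(H)$. Suppose $f\in\overline{F_1}$ and $f\notin H$. We reach a contradiction in each case, omitting mirror images.

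* **$f={}^+$.** Apply Proposition 5.2(4).
* **$f=1$.** Then $H$ lacks $di$ and both residuals. Apply Proposition 5.2(1).
* **$f=\pi_1$.** Then $H$ lacks $\bar\pi_1$ and $/$. If ${}^{-1}\in H$, closure forces $H\subseteq\{1,di,{}^{-1},{}^+\}$, and Proposition 5.3(2) applies. If ${}^{-1}\notin H$, observe that $H$ includes neither $\{\cap,1\}$ nor $\{di,\backslash\}$. It therefore lies within one of the three feature sets of Proposition 5.3(3).
* **$f=\bar\pi_1$.** The preceding case gives $\pi_1\in H$. So $H$ lacks $-,\bar\pi_2,/,\backslash$. Apply Proposition 5.3(1).
* **$f=\cap$.** Then $H$ lacks $-$, and it lacks either $di$ or both residuals. Apply Proposition 5.4(1).
* **$f=-$.** Then $H$ lacks $di$, or converse, or both residuals. Apply Proposition 5.4(2).
* **$f=/$.** We already know that $1\in H$. If $\backslash\in H$, then $H$ lacks $di,{}^{-1},-$, so $\mathcal N(H)\subseteq\mathcal L_3$. If $\backslash\notin H$ and $-\in H$, then $H$ has $di$ and lacks converse, so $\mathcal N(H)\subseteq\mathcal L_1$. Both contradict Proposition 4.4(2). Otherwise Proposition 5.4(3) applies.

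Now assume that $F_1$ is not modal.

* **$f=di$.** Then $\cap\in\overline{F_1}$. Since $1\in H$, we have $-\notin H$. Apply Proposition 5.2(3).
* **$f={}^{-1}$.** Then $\overline{F_1}$ contains $\cap$ or $/$. Difference and a residual together derive converse, so $\mathcal N(H)$ is contained in $\mathcal L_1$ or $\mathcal L_2$. Apply Proposition 4.4(1). ∎

*Proof of Theorem 5.1.* Suppose $\mathcal N(F_1)\le^{\rm path}\mathcal N(F_2)$, and let $f\in F_1$.

If $f$ is $di$ or converse, then $\mathcal N(f,\cap)\le^{\rm path}\mathcal N(F_2,\cap)$. To see this, push converse to the labels and substitute the expressions for $di$ or for the converses of labels. Proposition 5.5 puts $f$ in $\widetilde{F_2\cup\{\cap\}}$. Every rule with a premise in $\Pi\cup\{\cap\}$ has its conclusion in $\Pi$. Hence $f\in\overline{F_2}$.

For any other $f$, Proposition 5.5 gives $f\in\widetilde{F_2}$. Suppose $f\notin\overline{F_2}$. Up to symmetry, $f\in\{\pi_1,\bar\pi_1\}$ and $/\in\overline{F_2}$. Then $\pi_1\notin\overline{F_2}$, and the rules force $\overline{F_2}\subseteq\{1,{}^{-1},/,\backslash,{}^+\}$. Since $f$ defines $\pi_1$, this contradicts Proposition 5.3(4). ∎

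## 6 Boolean queries

The collapses of Section 4.1 are the only additional ones at the boolean level.

**Theorem 6.1.** *Over any vocabulary with at least two labels, $\mathcal N(F_1)\le^{\rm bool}\mathcal N(F_2)$ if and only if every $f\in F_1$ satisfies one of the following:*

1. *$f\in\widetilde{F_2}$;*
2. *$f=di$, the set $F_1$ is modal, and $\widetilde{F_2}$ contains a residual;*
3. *$f={}^{-1}$, the set $F_1$ is modal, ${}^+\notin F_1$, and $\pi_1,\pi_2\in\widetilde{F_2}$.*

*Proof.* Put $H=\widetilde{F_2}$. If the conditions hold, Propositions 4.3 and 4.1 give
$$\mathcal N(F_1)\le^{\rm bool}\mathcal N(H)\le^{\rm bool}\mathcal N(F_2).$$

Conversely, assume the inclusion and let $f\in F_1$ lie outside $H$. By Proposition 5.5, $F_1$ is modal and $f$ is $di$ or converse.

Suppose $f=di$. The same proposition gives $1\in H$, so $-\notin H$. By Proposition 5.2(2), $H$ must contain a residual.

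Suppose $f={}^{-1}$. As before, $\mathcal N(H)$ is contained in $\mathcal L_1$ or $\mathcal L_2$, so Proposition 4.5 gives ${}^+\notin F_1$. If $\pi_1\notin H$, the case $f=\pi_1$ in the proof of Proposition 5.5 places $H$ within one of the feature sets of Proposition 5.3(3). This contradicts $\mathcal N({}^{-1})\le^{\rm bool}\mathcal N(H)$. Hence $\pi_1\in H$, and symmetrically $\pi_2\in H$. ∎

The two theorems determine both Hasse diagrams. We finish by counting their nodes.

**Corollary 6.2.** *Over any vocabulary with at least two labels, the 4096 languages form 138 equivalence classes for path queries and 124 for boolean queries.*

*Proof.* Path classes correspond to closed sets. The constants of a closed set are $\emptyset$, $\{1\}$ or $\{1,di\}$. Its part in $\Pi$ is one of seven sets:
$$\emptyset,\quad\{\pi_1\},\quad\{\pi_2\},\quad\{\pi_1,\pi_2\},\quad\{\pi_1,\bar\pi_1\},\quad\{\pi_2,\bar\pi_2\},\quad\Pi.$$
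The rules leave the following numbers of closed sets without ${}^+$.

| Features present | Without converse | With converse |
|---|---|---|
| modal features only | $7\cdot3$ | $3\cdot3$ |
| $\cap$, but no difference or residual | $7+2\cdot2$ | $2\cdot3$ |
| difference, but no residual | $4+1$ | $1$ |
| exactly one residual | $2\cdot4$ | $0$ |
| both residuals, but not $di$ | $3$ | $3$ |
| both residuals and $di$ | $1$ | $1$ |

The total is 69. Since ${}^+$ occurs in no rule, there are 138 closed sets.

By Proposition 4.1, each boolean class contains a set with $F=\widetilde F$. Exactly four of the 69 sets fail this condition:
$$\{1,/\},\quad\{1,\backslash\},\quad\{1,/,\backslash\},\quad\{1,{}^{-1},/,\backslash\}.$$
Allowing ${}^+$, this leaves 130 sets.

Two equivalent sets among these cannot differ in $di$. Otherwise, by Theorem 6.1, one would be modal and the other would contain a residual, which is not eliminable. So distinct sets are equivalent exactly when they differ only in converse, are modal, contain both projections, and lack ${}^+$. There are $2\cdot3=6$ such pairs, leaving 124 classes. ∎

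## 7 Further research

The assumption of two labels cannot be dropped from Theorem 6.1. With one label, for example, transitive closure adds no boolean power to $\mathcal N$ [3]. The one-label classification with residuals and one-sided projections is not settled here.

The translation in Proposition 4.3 can enlarge expressions exponentially. We do not know whether diversity can be eliminated in favour of a residual at polynomial cost.

Finally, one could add Peirce's relative sum, the dual of composition, as a further feature. One could also compare the present languages under the emptiness and containment readings of boolean queries studied in [5, 6].
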